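# Learning the Stackelberg Prediction Game with Least Squares Loss from Manipulated Data Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stackelberg prediction game with least squares loss (SPG-LS) is a nonconvex learning problem that can be solved globally. Existing solvers, however, take as input the providers' true features and private targets, which strategic providers do not disclose. We show that neither is needed. In each of $T$ rounds the learner publishes a linear predictor and observes only the manipulated features and the true label. For any bounded sequence of providers, we give a polynomial-time algorithm whose expected Stackelberg regret is $O(\sqrt{T\log T})$, with no dependence on the number of features. In every dimension this is optimal up to the factor $\sqrt{\log T}$, even among learners that are shown the true features and targets. By contrast, methods that use only bandit feedback suffer linear regret in high dimension. The proof starts from the spherically constrained least squares reformulation of the SPG-LS. It combines an exploration scheme that has no expected cost with a log-determinant regularizer whose effective dimension is held constant.

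## 1. Introduction

People who are scored by a published model have reason to alter the data they submit. The Stackelberg prediction game (Brückner & Scheffer, 2011) describes this situation: a learner commits to a predictor, and data providers then modify their features at a cost. The learner's problem is a bi-level program and is generally nonconvex.

Bishop et al. (2020) identified a globally solvable case, the SPG-LS, in which both losses and the manipulation cost are squares. Wang et al. (2021) reduced it to one semidefinite or second order cone program. Wang et al. (2022) found a change of variables that turns it into a spherically constrained least squares (SCLS) problem, solvable in linear time. Wei et al. (2026) give a further low-complexity solver.

All these methods need a training set containing each provider's unmanipulated features and desired label. A deployed system has neither. It sees only responses to its own predictors, and it pays for every poor predictor it tries. The basic question is therefore how much is lost when the game must be learned from manipulated data.

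Such feedback has been studied in related models. Dong et al. (2018) treat strategic classification under conditions that make the loss convex, and obtain regret of order $T^{3/4}$ times a polynomial in the dimension. Chen et al. (2020) and Jagadeesan et al. (2022) allow nonconvex losses by adaptively discretizing the space of predictors. Hutton et al. (2026) obtain square-root regret for finite classes of classifiers, and Shavit et al. (2020) study regression under a different model of gaming. For the SPG-LS with $n$ features, the SCLS makes the loss linear in $O(n^2)$ moments. Bandit linear optimization (Abernethy et al., 2008; Bubeck et al., 2012; see also Kotłowski & Neu, 2019) then gives regret $\mathrm{poly}(n)\sqrt{T}$ up to logarithms. We know of no earlier square-root bound for this problem that is free of $n$.

In this paper we show that hiding the true features and targets costs at most a factor of order $\sqrt{\log T}$. The difficulty is that a best response erases one direction of the provider's data, and this direction affects the losses of other predictors. To recover it the learner must vary its predictor, yet low regret requires the predictor to concentrate.

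Our contributions are as follows.

- We give an algorithm with expected regret $O(\sqrt{T\log T})$ against the globally best linear predictor. The constant is independent of $n$, the providers may be adversarial, and each round takes polynomial time.
- The guarantee is stable under inexact responses and errors in the manipulation cost. For independent providers, it solves the SPG-LS to expected accuracy $\epsilon$ from $\tilde O(\epsilon^{-2})$ manipulated reports.
- We prove a lower bound $\Omega(\sqrt T)$ for every $n$, even with full information. We also prove that a learner who ignores the reported features has regret $\Omega(T)$ when $n\ge4T$.

We use the framework of following the regularized leader with local norms (Abernethy et al., 2008). Log-determinant regularizers appear with a fixed ridge in Christiano (2014) and without a ridge in Kotłowski & Neu (2019). Our regularizer optimizes over the ridge, in a way reminiscent of the capacity of Gurvits (2008). The bonus that absorbs inexact responses follows an idea used by Zimmert & Lattimore (2022) and Liu et al. (2023). The new ingredients are the regularizer and the estimator matched to it.

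## 2. Preliminaries

A provider has features $x\in\mathbb R^n$, a true label $y$ and a target $z$. Given a predictor $w\in\mathbb R^n$, its cost of reporting $\hat x$ is
$$
(w^\top\hat x-z)^2+\gamma\|\hat x-x\|^2, \tag{1}
$$
where $\gamma>0$. Let $x^*(w)$ minimize (1). The learner's loss is $L(w)=(w^\top x^*(w)-y)^2$, and the SPG-LS asks to minimize the sum of these losses over the providers.

We consider $T\ge2$ rounds. In round $t$, a triple $(x_t,y_t,z_t)$ is fixed, possibly depending on earlier rounds. The learner then draws and publishes $w_t$, and the provider reports $\hat x_t$. **The learner observes only $(\hat x_t,y_t)$.** Its Stackelberg regret against $w$ is
$$
\mathrm{Reg}_T(w)=\sum_{t=1}^T(w_t^\top\hat x_t-y_t)^2-\sum_{t=1}^TL_t(w).
$$
The comparator is thus evaluated on the reports that it would itself have induced.

**Assumption 2.1.** For every $t$, we have $\gamma\|x_t\|^2+z_t^2+y_t^2\le R^2$, and the cost (1) of $\hat x_t$ is within $\rho^2R^2$ of its minimum. Here $\rho\in[0,1]$, and the learner knows $\gamma,R,\rho$ and $T$.

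The SPG-LS proper is the case $\rho=0$. Dividing the data and reports by $R$ divides all losses by $R^2$, so we take $R=1$ in the constructions and proofs. The letter $c$ denotes absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.1. SCLS Reformulation

Let $N=n+1$, let $\mathbb S$ be the unit sphere of $\mathbb R^N$, and let $e$ be the last coordinate vector. Put
$$
u=\tfrac12(\sqrt\gamma\,x,\ z)\in\mathbb R^N,\qquad v=(u,\ u^\top e-y)\in\mathbb R^{N+1},\qquad \phi(r)=(r,1).
$$

**Lemma 2.2** (Lemmas 3.2 and 3.3 in Wang et al., 2022). *The map*
$$
w\mapsto r=\frac{(2\sqrt\gamma\,w,\ \|w\|^2-\gamma)}{\|w\|^2+\gamma}
$$
*is a bijection from $\mathbb R^n$ onto $\mathbb S\setminus\{e\}$, and $L(w)=(u^\top(r+e)-y)^2=(v^\top\phi(r))^2$.*

To *play* $r$ means to publish the corresponding $w$.

### 2.2. Moment Reformulation

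Vectors and matrices of order $N$ are padded with zeros when used in order $N+1$. Let $Q=\mathrm{diag}(I_N,-1)$, and define two sets of symmetric matrices:
$$
\mathcal M=\{M\succeq0:\langle Q,M\rangle=0,\ M_{N+1,N+1}=1\},\qquad
\mathcal T=\{\Xi:\langle Q,\Xi\rangle=0,\ \Xi_{N+1,N+1}=0\}.
$$
Differences of elements of $\mathcal M$ lie in $\mathcal T$. Every $M\in\mathcal M$ has the form
$$
M=f_0f_0^\top+C,\qquad f_0=(\mu,1),\qquad C\succeq0,\qquad \delta:=\operatorname{tr}C=1-\|\mu\|^2 .
$$
The next fact is standard (see Sturm & Zhang, 2003). We include the proof because the point $e$ must be avoided.

**Lemma 2.3.** *For each $M\in\mathcal M$ there is a distribution $\pi_M$ on at most $2N$ points of $\mathbb S$ with moment matrix $\mathbb E\,\phi(r)\phi(r)^\top=M$. If $M\succ0$, it can be chosen to avoid $e$.*

*Proof.* If $\delta=0$, take $r=\mu$. Otherwise write $C=\sum_ic_ic_i^\top$ with at most $N$ nonzero vectors $c_i$, and choose $i$ with probability $\|c_i\|^2/\delta$. The line $\mu+s\,c_i/\|c_i\|$ meets $\mathbb S$ at two values of $s$ whose product is $-\delta$. Choose between them so that $s$ has mean zero. Then $s$ has variance $\delta$, so $r$ has mean $\mu$ and covariance $C$.

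If $C\succ0$, let the $c_i$ be the images under $C^{1/2}$ of an orthonormal basis with no vector parallel to $C^{-1/2}(e-\mu)$. Such a basis exists since $N\ge2$, and then none of the lines passes through $e$. ∎

With exact responses, every distribution with moment matrix $M$ has the same expected loss $v^\top Mv$. We use this freedom to explore at no cost.

## 3. Main Results

Our main result is that expected regret $O(R^2\sqrt{T\log T}+R^2\rho T)$ is achievable. The formal statement is Theorem 3.6. We first describe the feedback, the regularizer and the loss estimator.

### 3.1. What a Report Reveals

For $f=(p,s)\in\mathbb R^N\times\mathbb R$, define
$$
\nu(f)=se-p,\qquad \Omega(f)=u\,\nu(f)^\top-\nu(f)\,u^\top .
$$
Both maps are linear in $f$.

**Lemma 3.1.** *Suppose the learner plays $r\ne e$, and let $\phi=\phi(r)$. From the feedback it can compute, with error at most $\rho$ in norm, the number $v^\top\phi$, the matrix $\Omega(\phi)$, and the vector $Pu$ for any orthogonal projector $P$ with $P(e-r)=0$. Each of these has norm at most $2$.*

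*Proof.* Put $\hat u=\frac12(\sqrt\gamma\,\hat x,\ w^\top\hat x)$. Since $e-r$ is parallel to $(-w/\sqrt\gamma,1)$, the vector $\hat u$ ranges over the hyperplane $(e-r)^\perp$ as $\hat x$ varies. Let $\Pi$ project onto this hyperplane. The cost (1) equals
$$
4\|\hat u-u\|^2=4\|\hat u-\Pi u\|^2+4\|u-\Pi u\|^2 ,
$$
so $\|\hat u-\Pi u\|\le\rho/2$.

Since $r+e\perp e-r$ and $\nu(\phi)=e-r$, the quantities $u^\top(r+e)-y$, $\Omega(\phi)$ and $Pu$ do not change when $u$ is replaced by $\Pi u$. The learner computes them with $\hat u$ in place of $u$. The bounds follow from $\|u\|\le\frac12$, $\|e\pm r\|\le2$ and $\|ab^\top-ba^\top\|\le\|a\|\|b\|$. ∎

### 3.2. A Regularizer of Constant Effective Dimension

Fix a positive definite $M\in\mathcal M$. Let $D=I_N-\mu\mu^\top$, so that $\det D=\delta$ and $D^{-1}=I+\mu\mu^\top/\delta$. Define
$$
\Phi(M)=\begin{cases}\displaystyle\min_{\sigma>0}\ \{\log\det(D+C/\sigma)+5\log\sigma\}, & N\ge6,\\[4pt] \log\det C, & N\le5.\end{cases} \tag{2}
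$$
Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the eigenvalues of $D^{-1/2}CD^{-1/2}$, with orthonormal eigenvectors $o_i$. The expression in braces equals
$$
\log\delta+\sum_i\log(1+\lambda_i/\sigma)+5\log\sigma .
$$
It has positive second derivative in $\log\sigma$. For $N\ge6$ its minimizer is the unique $\tau>0$ with
$$
\sum_i\frac{\lambda_i}{\lambda_i+\tau}=5. \tag{3}
$$
The left side is the usual effective dimension of ridge regression. For $N\le5$ we set $\tau=0$.

Let $A$ be the matrix with columns $a_i=\sqrt{\lambda_i+\tau}\,D^{1/2}o_i$, and let $\Lambda=\mathrm{diag}(\lambda_i/(\lambda_i+\tau))$. Then
$$
AA^\top=C+\tau D,\qquad C=A\Lambda A^\top,\qquad \operatorname{tr}\Lambda\le5 .
$$
Each $\Xi\in\mathcal T$ has a unique representation
$$
\Xi=f_0(Ad)^\top+(Ad)f_0^\top+A\Delta A^\top \tag{4}
$$
with $d\in\mathbb R^N$ and $\Delta$ symmetric. We define a local norm and a linear functional by
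$$
\|\Xi\|_M=\|d\|+\|\Delta\|_F+|\operatorname{tr}\Delta|,\qquad b_M(\Xi)=\operatorname{tr}\Delta .
$$

Equation (3) guarantees that variance $\tau$ remains available outside any three directions.

**Lemma 3.2.** *Let $N\ge6$, and let $U\subseteq\mathbb R^N$ be a subspace of dimension at most $3$. There is a random unit vector $h\in U^\perp$, taking at most $N$ values, with $\tau\,\mathbb E\,hh^\top\preceq C$. In particular, $\tau\le\delta\le1$.*

*Proof.* Let $\Pi$ project onto $C^{1/2}(U+\mathbb R\mu)$, and set $C_U=C^{1/2}(I-\Pi)C^{1/2}$. Then $0\preceq C_U\preceq C$, and $C_U$ vanishes on $U$. Since $(I-\Pi)C^{1/2}\mu=0$ and $\operatorname{rank}\Pi\le4$,
$$
\operatorname{tr}C_U=\operatorname{tr}\big[(I-\Pi)C^{1/2}D^{-1}C^{1/2}\big]\ge\sum_{i\ge5}\lambda_i\ge\tau\sum_{i\ge5}\frac{\lambda_i}{\lambda_i+\tau}\ge\tau .
$$
Draw $h$ from an orthonormal eigenbasis of $C_U$, with probabilities proportional to the eigenvalues. Then $\mathbb E\,hh^\top=C_U/\operatorname{tr}C_U\preceq C/\tau$. Taking traces gives $\tau\le\delta$. ∎

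Let $M_\circ=\mathrm{diag}(I_N/N,1)$ and $\mathcal M_T=(1-\frac1T)\mathcal M+\frac1TM_\circ$.

**Lemma 3.3.** *The function $\Phi$ is smooth and concave on $\mathcal M_T$, and $\max\Phi-\min\Phi\le c\log T$ there. For $M,M'\in\mathcal M_T$, let*
$$
B=\Phi(M)+\langle\nabla\Phi(M),M'-M\rangle-\Phi(M').
$$
*Then*
$$
\|M'-M\|_M\le15(\sqrt B+B), \tag{5}
$$
$$
\|M'-M\|_M\le3\,b_M(M'-M)+26. \tag{6}
$$

*Proof.* **Concavity and range.** Each of $C$ and $D$ is an affine function of $M$ minus $\mu\mu^\top$, hence matrix concave. Since $\log\det$ is concave and monotone, $\Phi$ is a minimum of concave functions. Smoothness follows from the implicit function theorem applied to (3).

On $\mathcal M_T$ we have $C\succeq I/(NT)$, so $\delta\ge1/T$ and $\lambda_i\ge1/(NT)$. For $N\le5$ this gives $-5\log(5T)\le\Phi\le0$. For $N\ge6$,
$$
\prod_i(1+\lambda_i/\sigma)\ge\binom N5(NT\sigma)^{-5}\ge(5T\sigma)^{-5},
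$$
so $\Phi\ge-6\log(5T)$. Taking $\sigma=1$ gives $\Phi\le\operatorname{tr}(D+C-I)\le1$.

**Proof of (6).** Represent $M'-M$ as in (4). The mean and covariance of $M'$ are
$$
\mu'=\mu+Ad,\qquad C'=A(\Lambda+\Delta-dd^\top)A^\top .
$$
Hence $\Lambda+\Delta\succeq dd^\top$. With $k=\operatorname{tr}(\Lambda+\Delta)\ge0$, we get $\|d\|\le k+1$, $\|\Delta\|_F\le k+5$ and $|\operatorname{tr}\Delta|\le k+5$. Since $k\le\operatorname{tr}\Delta+5$, (6) follows.

**Proof of (5).** Let $N\ge6$ and $g=\tau A^{-1}\mu$. Then $\|g\|^2\le\tau\mu^\top D^{-1}\mu\le\tau/\delta\le1$. For $s>-1$, with $D'=I-\mu'\mu'^\top$,
$$
\tau D'+(1+s)C'=A(I+E_s)A^\top,
$$
where
$$
E_s=s\Lambda+(1+s)\Delta-gd^\top-dg^\top-(1+s+\tau)dd^\top .
$$
Using $\sigma=\tau/(1+s)$ in the definition of $\Phi(M')$ gives
$$
\Phi(M')-\Phi(M)\le\log\det(I+E_s)-5\log(1+s).
$$
By the envelope theorem, $\langle\nabla\Phi(M),M'-M\rangle=\operatorname{tr}\Delta-2g^\top d$. As $\operatorname{tr}\Lambda=5$, we obtain
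$$
B\ge\big[\operatorname{tr}E_s-\log\det(I+E_s)\big]+(1+s+\tau)\|d\|^2-s\operatorname{tr}\Delta-5\big(s-\log(1+s)\big). \tag{7}
$$
For $a>-1$ we have $a-\log(1+a)\ge a^2/(2+2|a|)$. The bracket is therefore at least $\|E_s\|_F^2/(2+2\|E_s\|_F)$.

Taking $s=0$ in (7) yields $(1+\tau)\|d\|^2\le B$ and $\|E_0\|_F\le2B+\sqrt{2B}$. Hence
$$
\|\Delta\|_F\le\|E_0\|_F+2\|d\|+(1+\tau)\|d\|^2\le3B+4\sqrt B .
$$
Next take $|s|\le\frac12$ with sign opposite to that of $\operatorname{tr}\Delta$. Since $s-\log(1+s)\le s^2$, (7) gives $|s|\,|\operatorname{tr}\Delta|\le B+5s^2$. The choice $|s|=\min\{\frac12,\sqrt{B/5}\}$, or $s\to0$ if $B=0$, yields $|\operatorname{tr}\Delta|\le2B+5\sqrt B$. Adding the three bounds proves (5).

For $N\le5$, the argument with $s=0$ applies with $\tau=0$ and $g=0$. The bound $|\operatorname{tr}\Delta|\le\sqrt5\|\Delta\|_F$ finishes the proof. ∎

### 3.3. Exploration and Estimation

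We now construct a distribution with moment matrix exactly $M$, under which a single report gives a bounded estimate of the whole loss function.

Split $A=[A_1\ A_2]$, where $A_1$ contains the columns with $\lambda_i>\tau$, and let $G=[f_0\ A_1]$. Since $\operatorname{tr}\Lambda\le5$, the matrix $A_1$ has at most $9$ columns. The definitions also give
$$
GG^\top\preceq2M,\qquad \|A_1\|_F^2\le2\delta,\qquad A_2A_2^\top\preceq2\tau D,\qquad \sum_{\lambda_i\le\tau}\lambda_i\le10\tau . \tag{8}
$$

**Step 1: the seed.** Draw $r^\circ\sim\pi_M$. If $N\ge6$, use Lemma 3.2 to draw $h_1\perp e,r^\circ$ and then $h_2\perp e,r^\circ,h_1$, and let $P=h_1h_1^\top+h_2h_2^\top$. If $N\le5$, let $P=0$. Write $\omega$ for these draws, and set
$$
\bar M=4M+\tau P+\frac{2\tau}\delta f_0f_0^\top,\qquad \kappa=4+\frac{2\tau}\delta\in[4,6].
$$
Since $f_0^\top Qf_0=-\delta$, we have $\bar M/\kappa\in\mathcal M$. By Lemma 3.2,
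$$
\mathbb E\bar M\preceq4M+2C+2f_0f_0^\top=6M .
$$

**Step 2: the test matrices.** Form the following list, omitting (b) and (c) if $N\le5$.

- **(a)** Let $\mathcal V$ be the Euclidean space of pairs $(\alpha,\theta)$, with $\alpha$ symmetric and $\theta\in\mathbb R$, such that $G\alpha G^\top+\theta C\in\mathcal T$. For each member of a fixed orthonormal basis of $\mathcal V$, include $G\alpha G^\top+\theta C$.
- **(b)** For each column $f=(p,s)$ of $G$, choose a unit vector $h\in\mathrm{span}(h_1,h_2)$ with $h\perp p$. Include $\sqrt\tau(fh^\top+hf^\top)$.
- **(c)** Include $\tau(h_1h_2^\top+h_2h_1^\top)$.

The length $J$ of the list depends only on $M$, and $J\le55+10+1=66$. Every test matrix $\Xi$ lies in $\mathcal T$. By (8), $\pm\Xi\preceq3M+\tau P$. Hence $(\bar M\pm\Xi)/\kappa$ are positive definite elements of $\mathcal M$.

**Step 3: the play.** With probability $1/200$, play $r^\circ$. For each test matrix $\Xi$ and each sign, with probability $1/200$, play a sample from $\pi_{(\bar M\pm\Xi)/\kappa}$. With the remaining probability, play a sample from $\pi_{M^{\rm rest}}$, where
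$$
M^{\rm rest}=\frac{199M-(2J/\kappa)\,\mathbb E\bar M}{199-2J}.
$$
This is a positive definite element of $\mathcal M$, because $(2J/\kappa)\mathbb E\bar M\preceq198M$. Summing over the cases shows that the played point has moment matrix exactly $M$. It is never $e$.

Fix the provider's triple. Call a scalar, vector or matrix $Y$ *estimable* if the learner can compute, from its own draws and the feedback, a statistic $\hat Y$ with
$$
\|\hat Y\|_F\le c,\qquad \big\|\mathbb E[\hat Y\mid\omega]-Y\big\|_F\le c\rho .
$$
Estimability is preserved by sums or lists of a bounded number of terms. It is also preserved by linear maps of bounded norm that depend only on $M$ and $\omega$.

**Lemma 3.4.** *The number $v^\top\Xi v$ is estimable for every test matrix $\Xi$. If $N\ge6$, then $\tau uu^\top$ is estimable, and so is $\sqrt\tau\,(v^\top f)u$ for every column $f$ of $G$.*

*Proof.* Let $q(\phi)=a(\phi)b(\phi)^\top$, where $a$ and $b$ are linear maps. Extend $q$ linearly to symmetric matrices by $q[\phi\phi^\top]=q(\phi)$, so that
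$$
q[fh^\top+hf^\top]=a(f)b(h)^\top+a(h)b(f)^\top .
$$
Suppose that, at the played point, $a(\phi)$ and $b(\phi)$ are bounded by $c$ and can be computed with error $c\rho$. Then $q[\Xi]$ is estimable for each test matrix $\Xi$. Indeed, output $\pm100\kappa$ times the computed value of $q(\phi)$ when the case $(\Xi,\pm)$ is used, and output zero otherwise. Up to error $c\rho$, the conditional mean is
$$
\tfrac12\big(q[\bar M+\Xi]-q[\bar M-\Xi]\big)=q[\Xi].
$$
By Lemma 3.1, this applies to $q(\phi)=(v^\top\phi)^2$, which proves the first claim.

Now let $N\ge6$. Since $P(e-r^\circ)=0$, playing $r^\circ$ reveals $Pu$ with error at most $\rho$. Thus $Puu^\top P$ is estimable.

For a test matrix of type (b), take
$$
q(\phi)=(v^\top\phi)\Big(\tfrac12(v^\top\phi)h-\Omega(\phi)h\Big).
$$
We have $v^\top h=u^\top h$ and $\Omega(h)h=(u^\top h)h-u$. Since $h\perp e,p$, we also have $\Omega(f)h=-(u^\top h)\nu(f)$. Hence
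$$
q[\Xi]=\sqrt\tau\,(v^\top f)u+\sqrt\tau\,(u^\top h)^2\nu(f).
$$
The last term is a bounded linear image of $Puu^\top P$, because $\|\nu(f)\|\le2$. So $\sqrt\tau(v^\top f)u$ is estimable.

For the test matrix (c), take $q(\phi)=(\Omega(\phi)h_1)(\Omega(\phi)h_2)^\top$. With $u_i=u^\top h_i$ and $\bar u=(I-P)u$, we find
$$
Y:=q[\Xi]=\tau\big[(\bar u+u_2h_2)(\bar u+u_1h_1)^\top+u_1u_2\,h_2h_1^\top\big].
$$
Therefore
$$
(I-P)Y(I-P)=\tau\bar u\bar u^\top,\qquad (I-P)Yh_1=\tau u_1\bar u,\qquad (I-P)Y^\top h_2=\tau u_2\bar u .
$$
Together with $\tau Puu^\top P$, these give all blocks of $\tau uu^\top$. ∎

The factors $1$, $\sqrt\tau$ and $\tau$ in Lemma 3.4 are the ones that the local norm requires.

**Lemma 3.5.** *There is an absolute constant $c_0\ge1$ such that the learner can compute a linear functional $\hat\ell$ on $\mathcal T$ satisfying, for all $\Xi\in\mathcal T$,*
$$
|\hat\ell(\Xi)|\le c_0\|\Xi\|_M,\qquad |\mathbb E\,\hat\ell(\Xi)-v^\top\Xi v|\le c_0\rho\,\|\Xi\|_M .
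$$

*Proof.* Repartition $\begin{pmatrix}0&d^\top\\ d&\Delta\end{pmatrix}$ as $\begin{pmatrix}\alpha&\beta\\ \beta^\top&\chi\end{pmatrix}$, according to the columns of $[G\ A_2]$. Then (4) reads
$$
\Xi=G\alpha G^\top+W,\qquad W=G\beta A_2^\top+A_2\beta^\top G^\top+A_2\chi A_2^\top .
$$
The Frobenius norms of $\alpha,\beta,\chi$ are at most $c\|\Xi\|_M$. So is $|\operatorname{tr}\chi|$, since $A_1$ has at most $9$ columns.

Let $N\ge6$. We first show that $\langle Q,W\rangle$ is small. We have
$$
\langle Q,W\rangle=2\langle\beta,G^\top QA_2\rangle+\langle\chi,A_2^\top A_2\rangle .
$$
The rows of $G^\top QA_2$ are $\mu^\top A_2$ and the rows of $A_1^\top A_2$. By (8) and $\mu^\top D\mu\le\delta$, it follows that $\|G^\top QA_2\|_F^2\le6\tau\delta$. Moreover, on the indices with $\lambda_i\le\tau$,
$$
A_2^\top A_2=\tau I+\mathrm{diag}(\lambda_i)-\zeta\zeta^\top,\qquad \zeta_i=\sqrt{\lambda_i+\tau}\;\mu^\top o_i .
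$$
Thus $\|A_2^\top A_2-\tau I\|_F\le12\tau$, and $|\langle\chi,A_2^\top A_2\rangle|\le\tau|\operatorname{tr}\chi|+12\tau\|\chi\|_F$. Since $\tau\le\delta$, the number $\theta=\langle Q,W\rangle/\delta$ satisfies
$$
|\theta|\le c\sqrt{\tau/\delta}\;\|\Xi\|_M . \tag{9}
$$

Because $\langle Q,C\rangle=\delta$, we have $(\alpha,\theta)\in\mathcal V$. Let $s_j$ be its coordinates in the chosen basis, and let $\Xi_j$ be the corresponding test matrices. Then $\Xi=\sum_js_j\Xi_j+W-\theta C$, so
$$
v^\top\Xi v=\sum_js_j\,v^\top\Xi_jv+2\langle\beta,\ G^\top vu^\top A_2\rangle+\langle\chi,\ A_2^\top uu^\top A_2\rangle-\Big(\theta\sqrt{\tfrac\delta\tau}\Big)\Big(\sqrt{\tfrac\tau\delta}\,u^\top Cu\Big). \tag{10}
$$
In each term, the first factor is linear in $\Xi$, does not depend on $\omega$ or on the provider, and has norm at most $c\|\Xi\|_M$.

Each second factor is estimable. For the first three terms, this follows from Lemma 3.4 and $\|A_2\|\le\sqrt{2\tau}$. For the last term, write
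$$
\sqrt{\tfrac\tau\delta}\,u^\top Cu=\sum_{\lambda_i>\tau}\Lambda_{ii}\Big(\frac{a_i}{\sqrt\delta}\Big)^{\!\top}\big(\sqrt\tau\,(v^\top a_i)u\big)+\sqrt{\tfrac\tau\delta}\,\langle\Lambda_2,\ A_2^\top uu^\top A_2\rangle ,
$$
where $\Lambda_2$ is the block of $\Lambda$ belonging to $A_2$. In the sum $\|a_i\|^2\le2\delta$, and also $\|\Lambda_2\|_F\le5$, so Lemma 3.4 applies again.

Define $\hat\ell$ by replacing each second factor in (10) by its statistic. Both claimed bounds follow.

If $N\le5$, then $A_2$ is empty and $W=0$. Take $\theta=0$ and use only the first term of (10). ∎

### 3.4. The Algorithm and Its Regret

**Algorithm 1: Learning the SPG-LS from manipulated reports**

Set $\eta=\sqrt{(\log T)/T}\,/(120c_0)$. For $t=1,\dots,T$:

1. Let $\Psi_t(M)=\eta\sum_{s<t}g_s(M-M_\circ)-\Phi(M)$. Find an approximate minimizer $M_t\in\mathcal M_T$, in the sense that
$$
\langle\nabla\Psi_t(M_t),M-M_t\rangle\ge-\eta^2\quad\text{for all }M\in\mathcal M_T . \tag{11}
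$$
2. Draw $r_t$ by Steps 1–3 with $M=M_t$. Writing $r_t=(\tilde w,\tilde\alpha)$, publish $w_t=\sqrt\gamma\,\tilde w/(1-\tilde\alpha)$.
3. From $(\hat x_t,y_t)$, compute $\hat\ell_t$ as in Lemma 3.5. Set $g_t=\hat\ell_t-3c_0\rho\,b_{M_t}$.

**Theorem 3.6.** *There is an absolute constant $c$ such that, under Assumption 2.1, for all $n\ge1$, $\gamma>0$, $T\ge2$ and $w\in\mathbb R^n$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Reg}_T(w)\le cR^2\big(\sqrt{T\log T}+\rho T\big).
$$

*Proof.* Let $K=60c_0$, so that $\eta K\le\frac12$. Fix $M\in\mathcal M_T$, and let $B$ be the quantity in Lemma 3.3 for the pair $(M_t,M)$. Lemma 3.5 and (5) give
$$
|g_t(M-M_t)|\le4c_0\|M-M_t\|_{M_t}\le K(\sqrt B+B).
$$
By (11), $\Psi_t(M)\ge\Psi_t(M_t)-\eta^2+B$. Hence
$$
\Psi_{t+1}(M)-\Psi_t(M_t)-\eta g_t(M_t-M_\circ)\ \ge\ -\eta^2+\tfrac12B-\eta K\sqrt B\ \ge\ -(1+K^2)\eta^2 .
$$

Let $r$ correspond to $w$, and put $M^*=(1-\frac1T)\phi(r)\phi(r)^\top+\frac1TM_\circ$. Apply the last inequality with $M=M_{t+1}$ for $t<T$, and with $M=M^*$ for $t=T$. Summing gives
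$$
\sum_tg_t(M_t-M^*)\le\frac{\Phi(M_1)-\Phi(M^*)}\eta+(1+K^2)\eta T\le c\sqrt{T\log T}. \tag{12}
$$

Let $\mathbb E_t$ denote expectation given the earlier rounds and the $t$-th triple. Put $\Xi=M^*-M_t$. By Lemma 3.5 and (6),
$$
v_t^\top(M_t-M^*)v_t\le-\mathbb E_t\hat\ell_t(\Xi)+c_0\rho\big(3b_{M_t}(\Xi)+26\big)=\mathbb E_t\,g_t(M_t-M^*)+26c_0\rho .
$$
The played point has moment matrix $M_t$. The realized residual $w_t^\top\hat x_t-y_t$ is the value of $v_t^\top\phi(r_t)$ computed in Lemma 3.1, so
$$
\mathbb E_t(w_t^\top\hat x_t-y_t)^2\le v_t^\top M_tv_t+5\rho .
$$
Finally, $v_t^\top M^*v_t\le L_t(w)+4/T$. Summing over $t$, taking expectations and using (12) completes the proof. ∎

If the triples are fixed in advance, the theorem bounds the regret against the global optimum of the SPG-LS on all $T$ of them. It also gives a guarantee for a single predictor.

**Corollary 3.7.** *Suppose the providers are drawn independently from a distribution satisfying Assumption 2.1 with $\rho=0$. Let $\mathcal L(w)=\mathbb E\,L(w)$, and draw $\hat w$ uniformly from $w_1,\dots,w_T$. Then*
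$$
\mathbb E\,\mathcal L(\hat w)-\inf_w\mathcal L(w)\le cR^2\sqrt{(\log T)/T}.
$$

*Proof.* The predictor $w_t$ is independent of provider $t$, so $\mathbb E\,L_t(w_t)=\mathbb E\,\mathcal L(w_t)$. Divide the bound of Theorem 3.6 by $T$. ∎

We add two remarks, both proved in the Appendix. First, a provider who responds optimally with a private cost $\gamma'$ satisfies the response condition with $\rho=|\gamma-\gamma'|/(2\sqrt{\gamma\gamma'})$. Relative errors of order $T^{-1/2}$ in the costs therefore leave the rate unchanged. Second, the benchmark does not improve if the comparator may commit to a random predictor and conceal the draw from the providers.

## 4. Complexity and Lower Bounds

### 4.1. Running Time

We count real arithmetic operations. Symmetric eigendecomposition and the solution of the scalar equation (3) are treated as primitives.

**Proposition 4.1.** *Each round of Algorithm 1 takes $\mathrm{poly}(n,\log T)$ operations.*

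*Proof.* The seed takes at most $2N^3$ values, so $\mathbb E\bar M$ is a sum of polynomially many terms. The rest of the sampling and estimation is explicit linear algebra, and $\sum_{s<t}g_s$ is stored as one matrix.

It remains to achieve (11). On $\mathcal M_T$ we have $\delta\ge1/T$ and $1/(NT)\le\lambda_i\le1$. For $N\ge6$, (3) then gives $1/(5NT)\le\tau\le1$. By implicit differentiation, the first two derivatives of $\Psi_t$ are bounded by $(NT)^c$. If (11) fails at a point, a short step toward a violating $M$ therefore decreases $\Psi_t$ by at least $(NT)^{-c'}$, for an absolute constant $c'$. So it suffices to minimize the convex function $\Psi_t$ with a smaller error than this.

The set $\mathcal M_T$ has diameter at most $4$, contains a ball of radius $1/(2N)$ in its affine hull, and has a separation oracle given by an eigenvalue computation. The ellipsoid method (Grötschel et al., 1988) thus takes $\mathrm{poly}(N,\log T)$ operations. ∎

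### 4.2. Comparison with Full Information

**Proposition 4.2.** *Let $n\ge1$ and $\gamma>0$. For every learner, even one that is shown $(x_t,z_t)$ after each round, there is a fixed sequence satisfying Assumption 2.1 with $\rho=0$ for which $\sup_w\mathbb E\,\mathrm{Reg}_T(w)\ge R^2\sqrt T/60$.*

*Proof.* Draw $i_t\in\{1,\dots,N\}$ and $\sigma_t\in\{\pm1\}$ uniformly and independently. Define the provider by $u_t=e_{i_t}/\sqrt8$ and $y_t=u_t^\top e+\sigma_t/\sqrt8$, where $e_i$ is the $i$-th coordinate vector. Assumption 2.1 holds, and the loss of $r$ is $(r_{i_t}-\sigma_t)^2/8$. Every learner therefore has expected total loss $(T/N+T)/8$.

Let $S=\sum_t\sigma_te_{i_t}$ and $H=\sum_t(e_{i_t}e_{i_t}^\top-I/N)$. A unit vector $r$ with $r^\top S=\|S\|$ has total loss at most
$$
\big(T/N+T+\|H\|_F-2\|S\|\big)/8 .
$$
Excluding $e$ does not change the infimum over $r$.

We have $\mathbb E\|H\|_F^2\le T$, $\mathbb E\|S\|^2=T$ and $\mathbb E\|S\|^4\le3T^2$. Hölder's inequality gives $\mathbb E\|S\|\ge\sqrt{T/3}$. The regret averaged over sequences is thus at least $(2/\sqrt3-1)\sqrt T/8\ge\sqrt T/60$, and some sequence attains at least the average. ∎

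### 4.3. Comparison with Bandit Feedback

The next result shows that Theorem 3.6 cannot be obtained by a reduction to bandit optimization.

**Proposition 4.3.** *Let $n\ge4T$, and suppose the learner uses only the predictions $w_t^\top\hat x_t$ and the labels $y_t$. Then there is a fixed sequence satisfying Assumption 2.1 with $\rho=0$ for which $\sup_w\mathbb E\,\mathrm{Reg}_T(w)\ge R^2T/8$.*

*Proof.* Let $\xi$ be a uniformly random unit vector in $\mathbb R^n$. In every round take $x_t=\xi/\sqrt{2\gamma}$, $z_t=0$ and $y_t=1/\sqrt2$. Playing $r=(\tilde w,\tilde\alpha)$ reveals only $\xi^\top\tilde w$ and incurs the loss
$$
\tfrac12\big(1-\tfrac12\xi^\top\tilde w\big)^2\ge\tfrac12\big(1-\xi^\top\tilde w\big).
$$
The comparator $w=\sqrt\gamma\,\xi$ has loss $1/8$.

Build nested subspaces $V_t\ni\tilde w_t$ of dimension $t$, adding an arbitrary direction when necessary. Give the learner the projection of $\xi$ onto $V_t$ after round $t$. Conditionally on this history, the component of $\xi$ in $V_t^\perp$ is rotationally invariant. By induction, the projection onto $V_t$ has expected squared norm $t/n$. Hence $\mathbb E\,\xi^\top\tilde w_t\le\sqrt{t/n}\le\frac12$, and the expected loss in each round is at least $1/4$. Some value of $\xi$ gives the claim. ∎

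## 5. Conclusion

The SPG-LS can be learned without verified features or disclosed targets. In every dimension, its minimax regret under manipulated feedback lies between constant multiples of $R^2\sqrt T$ and $R^2\sqrt{T\log T}$. The SCLS reformulation is essential to the proof: on the sphere, both the residual and the direction erased by manipulation are affine functions of the learner's action.

Our guarantee is in expectation, its constant is large, and it requires a common manipulation cost to be known approximately. We have not determined whether the factor $\sqrt{\log T}$ is necessary, or whether the same rate is possible when the common cost is entirely unknown.

## Appendix: Deferred Proofs for Section 3.4

**Private costs.** The optimal report under cost $\gamma'$ is $x+w(z-w^\top x)/(\gamma'+\|w\|^2)$. Its excess cost in (1) equals
$$
\frac{\|w\|^2(z-w^\top x)^2(\gamma-\gamma')^2}{(\gamma+\|w\|^2)(\gamma'+\|w\|^2)^2}.
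$$
We have $(z-w^\top x)^2\le R^2(\gamma+\|w\|^2)/\gamma$ and $(\gamma'+\|w\|^2)^2\ge4\gamma'\|w\|^2$. The excess is therefore at most $R^2(\gamma-\gamma')^2/(4\gamma\gamma')$. ∎

**Concealed randomization.** Suppose $w/\sqrt\gamma$ is random with mean $m$ and covariance $\Sigma$, and each provider minimizes the expectation of (1). Define
$$
F=\begin{pmatrix}I_n\\ m^\top\end{pmatrix},\qquad H=F(F^\top F+\Sigma)^{-1}F^\top ,
$$
so that $0\preceq H\preceq I$. In terms of $\xi=\sqrt\gamma\,\hat x$, the provider minimizes $\|F\xi-2u\|^2+\xi^\top\Sigma\xi$. At the minimizer, the prediction has mean $2e^\top Hu$ and variance $\xi^\top\Sigma\xi=4u^\top(H-H^2)u$.

Set $\mu=2He-e$. Then
$$
0\le1-\|\mu\|^2=4e^\top(H-H^2)e\le4\operatorname{tr}(H-H^2).
$$
Choose $s\in[0,1]$ so that $C=4s(H-H^2)$ has trace $1-\|\mu\|^2$. The pair $(\mu,C)$ defines a matrix $M\in\mathcal M$ that does not depend on the provider. For every provider, the expected loss of the concealed random predictor is at least
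$$
(u^\top(\mu+e)-y)^2+u^\top Cu=v^\top Mv .
$$
By Lemmas 2.2 and 2.3 and continuity at $e$, we have $\sum_tv_t^\top Mv_t\ge\inf_w\sum_tL_t(w)$. ∎
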